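\documentclass[11pt,letterpaper]{article}
\usepackage[total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float,hyperref}
\usepackage[skip=8pt]{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\,\mathrm d}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Composite Sampling with a Near-Optimal Number of Matrix-Vector Products}
\author{Claude}
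\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from a density proportional to $\exp(-\frac12x^\top Ax-h(x))$ on $\R^d$. The positive semidefinite matrix $A$ is available through matrix-vector products, and $h$ is an arbitrary closed convex function, such as a sparsity penalty or a constraint. If the condition number is $\kappa$, the mode can be computed with $\tO(\sqrt\kappa)$ products, whereas the best sampling guarantee known to us requires $\tO(\kappa)$. We close this gap. From a cold start, our sampler reaches total variation error $\varepsilon$ with $\sqrt\kappa\operatorname{polylog}(\kappa d/\varepsilon)$ products. It accesses $h$ through Gaussian denoising problems that do not involve $A$. Together with a known lower bound, this determines the matrix-vector complexity of the problem up to logarithmic factors.

When $h$ is separable, the total work is that of $\tO(\sqrt\kappa)$ products and coordinatewise denoising passes. Thus box-truncated Gaussians and elastic net posteriors can be sampled in the time that accelerated proximal gradient needs to find their modes, up to logarithms. The bound on products extends to probit and logistic regression with any strongly log-concave prior.

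The algorithm lifts the target by adding logarithmically many harmonic oscillators. Their weights are chosen so that the lifted system responds to the nonlinear force through a scalar kernel. Hamiltonian dynamics can then be followed to high accuracy with few products, however rapidly that force varies.

{\bf Key words.} Log-concave sampling, composite potentials, acceleration, proximal sampler, Hamiltonian Monte Carlo, optimal transport.
\end{abstract}

\section{Introduction}

This paper asks whether a composite log-concave distribution can be sampled with as few matrix-vector products as it takes to find its mode.

\textbf{Problem formulation.} Let $0\preceq A\preceq\beta I$, and let $h:\R^d\to\R\cup\{+\infty\}$ be closed and convex. Our target is
\begin{equation}\label{eq:nu}
\nu(x)\propto\exp\left(-\tfrac12x^\top Ax-h(x)\right),
\end{equation}
where linear terms are absorbed in $h$. We assume that the whole potential is $\alpha$-strongly convex with $\alpha\le\beta$, and write $\kappa=\beta/\alpha$. Examples include posteriors of linear inverse problems with convex priors, truncated Gaussians, and Gaussian Markov random fields with log-concave observations. In these models $h$ is known and structured, while $A$ carries the data and is expensive to apply.

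Accelerated proximal gradient \cite{BT} with restarts finds the mode of \eqref{eq:nu} with $\tO(\sqrt\kappa)$ products, regardless of the dimension and of the regularity of $h$. Obtaining this acceleration for sampling has been a goal of proximal Markov chain Monte Carlo \cite{PVZ,Klatzer}, but those works prove the $\sqrt\kappa$ rate only for Gaussian targets. Hamiltonian dynamics has the accelerated rate in continuous time. The difficulty is to follow it without paying a power of $d$, especially from a cold start, when the trajectory crosses the kinks of $h$ at high speed.

\textbf{A lifting that hides the matrix.} A Gaussian auxiliary variable turns \eqref{eq:nu} into a potential $\frac12y^\top Ky+g(y)$, where $K$ is a function of $A$ and $g$ is a smoothing of $h$. In the Hamiltonian flow of this potential, a force applied at time $0$ displaces the position at time $t$ through the matrix $\sin(t\sqrt K)/\sqrt K$. Each new value of $\nabla g$ therefore seems to call for a new product.

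We instead evaluate $g$ at $y+\sum_{j=1}^JM_jq_j$, where $q_j$ is an auxiliary oscillator of frequency $\omega_j$. The response of this point to the force is
\[
\frac{\sin(t\sqrt K)}{\sqrt K}+\sum_{j=1}^JM_j^2\,\frac{\sin(t\omega_j)}{\omega_j}.
\]
Take $M_j^2=4I-L_j(K)$, where the $L_j$ are the Lagrange polynomials of the nodes $\omega_j^2$. Then the response is a multiple of the identity, up to an error exponentially small in $J$. Over a unit of time, the nonlinear part of the dynamics can be solved without touching $A$. The auxiliary variables are Gaussian, so we can compensate for them exactly and keep $\nu$ as a marginal.

\textbf{Contributions.} We prove the following results, in a model with exact real arithmetic.

\emph{Entropy analysis.} In the lifted dynamics, the force on $y$ is evaluated at a random point whose distance from $y$ is of order $\sqrt d$. Theorem~\ref{thm:entropy} shows that the accelerated decay of relative entropy survives this perturbation, with no dependence on $d$.

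\emph{Composite sampling.} Theorem~\ref{thm:main} gives a sampler for \eqref{eq:nu} with total variation error $\varepsilon$ that uses
\[
\sqrt\kappa\,\operatorname{polylog}(\kappa d/\varepsilon)
\]
products with $A$. It starts from an approximate mode and needs no warm distribution. Already for $h=0$, $\Omega(\min\{\sqrt\kappa,d\})$ products are necessary \cite{CDLLN}, and $d$ products reveal $A$. The matrix-vector complexity is therefore $\widetilde\Theta(\min\{\sqrt\kappa,d\})$. For separable $h$, the remaining work is $\tO(d\sqrt\kappa)$ arithmetic operations and scalar oracle calls.

\emph{Generalized linear models.} Theorem~\ref{thm:glm} shows that $\tO(\sqrt\kappa)$ passes over the data suffice for probit and logistic regression with a possibly nonsmooth or constrained prior.

\textbf{Comparison to existing works.} The relevant results fall into two groups.

\underline{Composite sampling:} High-accuracy samplers that access $h$ through a restricted Gaussian oracle were developed in \cite{LST,Mou,LC}. The best of their bounds is $\tO(\kappa\sqrt d)$ gradient calls \cite{LC}. These works allow a general smooth term in place of our quadratic. For a quadratic term one can use the auxiliary variable sampler of \cite{Marnissi}. It is a proximal sampler \cite{LST} in a suitable metric, so \cite{CCSW} gives $\tO(\kappa)$ products. For separable $h$, the Gibbs sampler needs $\tO(\kappa d)$ coordinate updates \cite{ALZ}. All of these bounds are linear in $\kappa$. Our algorithm inserts a Hamiltonian trajectory between the two steps of the auxiliary variable sampler. Besides samples from the restricted Gaussian oracle, it uses the mean of that oracle, which is also determined by $h$ alone.

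\underline{Accelerated sampling:} For smooth potentials, \cite{YGC} obtains $\tO(\sqrt\kappa d^{1/4})$ queries from a warm start and $\tO(\kappa^{6/7}d^{1/4})$ from a cold start. For smooth potentials with $\kappa=2$, \cite{OAI} obtains $d^{o(1)}$ queries at constant accuracy with unrestricted computation. Neither result covers a nonsmooth $h$. In continuous time, Lu \cite{Lu} proved accelerated entropy decay by pairing the entropy with the derivative of the squared Wasserstein distance, and \cite{MW,MSWW} adapted this idea to Hamiltonian Monte Carlo. Section~\ref{sec:entropy} follows that idea, and its new ingredient is Lemma~\ref{lem:force}. We also borrow oscillator baths from statistical mechanics \cite{FKM}, collocation solvers from \cite{LSV}, and the smoothing effect of momentum noise from \cite{BE}. To our knowledge, the use of a bath to cancel a matrix is new.

\textbf{Organization.} Section~\ref{sec:notation} fixes notation and recalls standard facts. Section~\ref{sec:entropy} contains the entropy analysis. Section~\ref{sec:composite} constructs and implements the sampler, Section~\ref{sec:glm} treats regression models, and Section~\ref{sec:conclusion} concludes. The appendices prove the supporting lemmas.

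\section{Notation and Definitions}\label{sec:notation}

We write $\norm\cdot$ for Euclidean and operator norms, $\gamma=\cN(0,I_d)$, and $\poly(J)$ for a quantity bounded by $CJ^C$ with $C$ universal. The notation $\tO$ hides powers of $\log(2\kappa d/\varepsilon)$. The Bregman divergence of $g$ is $B_g(u,v)=g(u)-g(v)-\inner{\nabla g(v)}{u-v}$.

\textbf{Divergences.} We use the differential entropy $H$, the Kullback-Leibler divergence $\KL$, and $\mathcal R_2(\mu\|\rho)=\log\int(\mathrm d\mu/\mathrm d\rho)^2\D\rho$. Both divergences obey the data processing inequality, $\KL\le\mathcal R_2$, and by Cauchy-Schwarz
\begin{equation}\label{eq:change}
\mu(E)^2\le e^{\mathcal R_2(\mu\|\rho)}\rho(E)\quad\text{for every event }E.
\end{equation}

\textbf{Strong log-concavity.} Let $X\sim\rho$, where $-\log\rho$ is $c^{-1}$-strongly convex with minimizer $x_*$. Then $\operatorname{Cov}(X)\preceq cI$, Talagrand's inequality $W_2^2(\mu,\rho)\le2c\,\KL(\mu\|\rho)$ holds, and
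\begin{equation}\label{eq:conc}
\E\norm{X-x_*}^2\le cd,\qquad\Pr\big(\norm{X-x_*}>\sqrt c(\sqrt d+u)\big)\le e^{-u^2/2}.
\end{equation}
The image of $\rho$ under a surjective linear map $L$ is strongly log-concave, with $c$ replaced by $c\norm L^2$. See \cite{SW,Ledoux,Chewi}.

\textbf{Optimal transport.} Let $\rho,\rho'$ be densities with finite second moments and entropies. There is a convex $\varphi$, with $\rho$-a.e.\ unique gradient, such that $\nabla\varphi$ pushes $\rho$ to $\rho'$. The largest value of $\E\inner Y{Y'}$ over couplings is attained by $Y'=\nabla\varphi(Y)$ and equals $\int\varphi\D\rho+\int\varphi^*\D\rho'$. Moreover,
\begin{equation}\label{eq:MA}
H(\rho')-H(\rho)=\int\log\det\nabla^2\varphi\D\rho,
\end{equation}
where $\nabla^2\varphi$ is the absolutely continuous part of the Hessian \cite[Chapters 2 and 4]{Villani}. If $\rho=e^{-V}$ with $V$ convex and $\nabla V$ Lipschitz, then also \cite{Cordero}
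\begin{equation}\label{eq:tangent}
H(\rho')-H(\rho)\le\int\inner{\nabla V(y)}{\nabla\varphi(y)-y}\D\rho(y).
\end{equation}

\textbf{Oracles.} For $y\in\R^d$ and $\eta>0$, let $\mu_{y,\eta}(x)\propto\exp(-h(x)-\norm{x-y}^2/(2\eta))$. The \emph{restricted Gaussian oracle} (RGO) returns a sample from $\mu_{y,\eta}$, and the \emph{denoiser} returns its mean $\operatorname{den}_\eta(y)$. Define
\begin{equation}\label{eq:g}
g(y)=-\log\int\exp\Big(-h(x)-\frac{\norm{x-y}^2}{2\eta}\Big)\D x.
\end{equation}
Then $\nabla g(y)=(y-\operatorname{den}_\eta(y))/\eta$, and the covariance bound above gives $0\preceq\nabla^2g\preceq I/\eta$.

\section{Entropy Analysis of Perturbed Hamiltonian Dynamics}\label{sec:entropy}

This section does not use the specific form of our lifting. Let $K\succeq0$, and let $g$ be convex with $\eta^{-1}$-Lipschitz gradient. Define
\[
\bar g(y)=-\log\int e^{-g(r)-\norm{r-y}^2/(2\eta)}\D r,\qquad\rho_y(r)=e^{\bar g(y)-g(r)-\norm{r-y}^2/(2\eta)},\qquad\psi(y)=\tfrac12y^\top Ky+\bar g(y).
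\]
Assume that $\psi$ is $c^{-1}$-strongly convex. Put $\bar\nu\propto e^{-\psi}$ and $\Lambda(y,p,r)=\bar\nu(y)\gamma(p)\rho_y(r)$. Fix an integer $T\ge1$ and let $\lambda=1-1/(2T)$. We consider a process $(Y_t,P_t,R_t)_{0\le t\le T}$ with the following properties.
\begin{itemize}
\item[(H1)] On each $[k,k+1]$, the map $t\mapsto Y_t$ is twice continuously differentiable in $L^2$. At non-integer times, $\dot Y_t=P_t$ and $\ddot Y_t=-KY_t-\nabla g(R_t)$.
\item[(H2)] $\E[P_{0+}\mid Y_0]=0$, and $\E[P_{k+}\mid Y_k]=\lambda\E[P_{k-}\mid Y_k]$ for $k=1,\dots,T-1$.
\item[(H3)] $\KL(\Law(Y_t,P_t,R_t)\|\Lambda)\le D<\infty$ for all $t$.
\end{itemize}
No other assumption is made on the evolution of $R_t$. The following theorem is proved at the end of the section.

\begin{theorem}\label{thm:entropy}
Assume (H1)-(H3) and $T^2\ge8c$. Then $D_t:=\KL(\Law(Y_t)\|\bar\nu)$ satisfies
\[
\frac1T\int_0^TD_t\D t\le\frac{23}{24}D.
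\]
\end{theorem}

\subsection{A convexity inequality for the perturbed force}

The average of $\nabla g$ under $\rho_y$ is $\nabla\bar g(y)$. We show that its average under any other law is an approximate subgradient of $\bar g$. It is essential that the error does not grow with $\norm{y'-y}$.

\begin{lemma}\label{lem:force}
For all $y,y'\in\R^d$ and every probability measure $\rho$ with $\KL(\rho\|\rho_y)<\infty$,
\[
\Big\langle\int\nabla g\D\rho,\ y'-y\Big\rangle\le\bar g(y')-\bar g(y)+2\,\KL(\rho\|\rho_y).
\]
\end{lemma}

\begin{proof}
Let $R\sim\rho_y$, and let $R^*\sim\rho_{y'}$ be its image under the optimal map. By Talagrand's inequality we can couple $R$ with $R'\sim\rho$ so that $\E\norm{R-R'}^2\le2\eta\,\KL(\rho\|\rho_y)$. Write $a=y'-y$ and $e=R^*-R-a$, so that $R^*-y'=R-y+e$.

We have $\bar g(y)=\E[g(R)+\norm{R-y}^2/(2\eta)]-H(\rho_y)$, and likewise for $y'$. Subtracting these identities and using \eqref{eq:tangent} gives
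\begin{align}
\bar g(y')-\bar g(y)&\ge\E\Big[g(R^*)-g(R)+\frac{\inner{R-y}e}\eta+\frac{\norm e^2}{2\eta}-\Big\langle\nabla g(R)+\frac{R-y}\eta,\ a+e\Big\rangle\Big]\nonumber\\
&=\inner{\E\nabla g(R)}a+\E\Big[B_g(R^*,R)+\frac{\norm e^2}{2\eta}\Big].\label{eq:force1}
\end{align}
The last line uses $\E[\nabla g(R)+(R-y)/\eta]=0$.

Let $\Delta=\nabla g(R')-\nabla g(R)$. The three-point identity, followed by convexity and smoothness of $g$, gives
\[
\inner\Delta{R^*-R}=B_g(R^*,R)+B_g(R,R')-B_g(R^*,R')\le B_g(R^*,R)+\frac{\norm{R-R'}^2}{2\eta}.
\]
Also $|\inner\Delta e|\le(\norm{R-R'}^2+\norm e^2)/(2\eta)$. Hence
\[
\inner\Delta a\le B_g(R^*,R)+\frac{\norm e^2}{2\eta}+\frac{\norm{R-R'}^2}\eta.
\]
Take expectations and combine with \eqref{eq:force1}.
\end{proof}

\subsection{Second derivative of the Wasserstein distance}

To avoid regularity assumptions on transport maps, we regularize both measures. Let $\mu$ be $\bar\nu$ conditioned on a ball of radius $\varrho$ centered at the origin. Let $\sigma\in(0,1]$, and let $\xi\sim\gamma$ be independent of the process. Define
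\[
w(t)=\tfrac12W_2^2(\Law(Y_t+\sigma\xi),\mu),\qquad\epsilon_t=\KL(\mu\|\bar\nu)+H(Y_t+\sigma\xi)-H(Y_t)\ge0.
\]
Let $\nabla\varphi_t$ be the optimal map from $\Law(Y_t+\sigma\xi)$ to $\mu$, with $\varphi_t(0)=0$, and set $\bar\varphi_t(y)=\E\varphi_t(y+\sigma\xi)$.

\begin{lemma}\label{lem:virial}
Assume (H1) and (H3). On each $[k,k+1]$, the function $w$ is continuously differentiable with $w'(t)=\E\inner{Y_t-\nabla\bar\varphi_t(Y_t)}{\dot Y_t}$. For non-integer $t$,
\begin{equation}\label{eq:virial}
\limsup_{s\downarrow0}\frac{w(t+s)+w(t-s)-2w(t)}{s^2}\le2D-3D_t+\epsilon_t.
\end{equation}
\end{lemma}

\begin{proof}
\underline{Step 1:} We first establish differentiability. Each $\varphi_t$ is $\varrho$-Lipschitz, so the first three derivatives of $\bar\varphi_t$ are bounded uniformly in $t$. As $t'\to t$, the law of $Y_{t'}+\sigma\xi$ converges in total variation to that of $Y_t+\sigma\xi$, which has a positive density. Along any sequence $t'\to t$, a subsequence of the convex functions $\varphi_{t'}$ converges locally uniformly, and their gradients converge a.e. The gradient of the limit pushes $\Law(Y_t+\sigma\xi)$ to $\mu$, so the limit is $\varphi_t$. Consequently $\nabla\bar\varphi_{t'}\to\nabla\bar\varphi_t$ and $\nabla^2\bar\varphi_{t'}\to\nabla^2\bar\varphi_t$ pointwise.

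Up to an additive constant, $w(t)=\frac12\E\norm{Y_t}^2-\mathcal C(t)$, where $\mathcal C(t)=\E\bar\varphi_t(Y_t)+\int\varphi_t^*\D\mu$. By Fenchel's inequality, replacing $\varphi_t$ by another convex function can only increase this expression. Therefore
\[
\E[\bar\varphi_{t'}(Y_{t'})-\bar\varphi_{t'}(Y_t)]\le\mathcal C(t')-\mathcal C(t)\le\E[\bar\varphi_t(Y_{t'})-\bar\varphi_t(Y_t)].
\]
This gives the formula for $w'$ and its continuity.

\underline{Step 2:} Next we bound the second difference. Fix $t$ and write $Y=Y_t$, $P=P_t$, $F=\ddot Y_t$, $v=\E[P\mid Y]$ and $\Sigma=\operatorname{Cov}(P\mid Y)$. With $Y^*=\nabla\varphi_t(Y+\sigma\xi)$, Fenchel's inequality gives
\[
2\inner{Y+\sigma\xi}{Y^*}\le\sum_\pm\big[\varphi_{t\pm s}(Y\pm sv+\sigma\xi)+\varphi^*_{t\pm s}(Y^*)\big].
\]
Taking expectations,
\[
\mathcal C(t+s)+\mathcal C(t-s)-2\mathcal C(t)\ge\sum_\pm\E\big[\bar\varphi_{t\pm s}(Y_{t\pm s})-\bar\varphi_{t\pm s}(Y\pm sv)\big].
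\]
In $L^2$ we have $Y_{t\pm s}-(Y\pm sv)=\pm s(P-v)+\frac12s^2F+o(s^2)$. Expand $\bar\varphi_{t\pm s}$ to second order around $Y\pm sv$. This point is a function of $Y$, so the term linear in $P-v$ has mean zero. By Step 1 and dominated convergence, the left side of \eqref{eq:virial} is at most
\begin{equation}\label{eq:twoterms}
\E\big[\norm P^2-\tr(\Sigma S)\big]+\E\inner{Y-\nabla\bar\varphi_t(Y)}F,\qquad S:=\nabla^2\bar\varphi_t(Y).
\end{equation}

\underline{Step 3:} Finally we estimate the two terms in \eqref{eq:twoterms}. Let
\[
a_t=\E\,\KL(\Law(P\mid Y)\|\gamma),\qquad b_t=\E\,\KL(\Law(R_t\mid Y)\|\rho_Y).
\]
Under $\Lambda$, the variables $p$ and $r$ are independent given $y$. The chain rule and (H3) thus give $D_t+a_t+b_t\le D$.

Gaussians maximize entropy for a given covariance, so $2a_t\ge\E[\norm P^2-d-\log\det\Sigma]$. Also $\tr(\Sigma S)\ge d+\log\det\Sigma+\log\det S$. The singular part of the Hessian of $\varphi_t$ is positive semidefinite, so $S\succeq\E[\nabla^2\varphi_t(Y+\sigma\xi)\mid Y]$. Concavity of $\log\det$ and \eqref{eq:MA} now yield
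\[
\E[\norm P^2-\tr(\Sigma S)]\le2a_t-\E\log\det S\le2a_t+H(Y+\sigma\xi)-H(\mu).
\]
For the second term, condition on $Y$ and apply Lemma~\ref{lem:force} with $y'=\nabla\bar\varphi_t(Y)=\E[Y^*\mid Y]$. Convexity of $y^\top Ky$ and Jensen's inequality for $\psi$ give
\[
\E\inner{y'-Y}{KY+\nabla g(R_t)}\le\E[\psi(y')-\psi(Y)]+2b_t\le\int\psi\D\mu-\E\psi(Y)+2b_t.
\]
The two bounds add up to $2a_t+2b_t-D_t+\epsilon_t\le2D-3D_t+\epsilon_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The second moments of $Y_t$ are bounded, and $H(Y_t)$ is bounded below because $D_t\le D$ and $\psi$ is bounded below. Hence $\epsilon_t$ is bounded uniformly in $t$, $\sigma\le1$ and $\varrho\ge1$. By \eqref{eq:virial}, $w$ is semiconcave on each $[k,k+1]$. An increment of $w'$ there is thus at most the integral of the right side of \eqref{eq:virial}. By (H2) and the formula for $w'$, we have $w'(0+)=0$ and $w'(k+)=\lambda w'(k-)$. Since $\lambda^T\ge1/2$ and $D-D_u\ge0$,
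\[
w'(t)\le\int_0^t\lambda^{\lfloor t\rfloor-\lfloor u\rfloor}\big[3(D-D_u)+\epsilon_u-D\big]\D u\le\int_0^T\big[3(D-D_u)+\epsilon_u\big]\D u-\frac{tD}2.
\]
Integrate over $[0,T]$ and use $w(T)\ge0$. Then let $\sigma\to0$ and $\varrho\to\infty$. Entropy is upper semicontinuous under $W_2$ convergence, so $\epsilon_u\to0$ for each $u$. By Talagrand's inequality, the limit of $w(0)$ is at most $cD\le T^2D/8$. We obtain
\[
0\le\frac{T^2D}8+3T\int_0^T(D-D_u)\D u-\frac{T^2D}4,
\]
which is the claim.
\end{proof}

\section{Composite Sampling}\label{sec:composite}

We work with the target \eqref{eq:nu} under the following conditions:
\begin{itemize}
\item[(A1)] $0\preceq A\preceq\beta I$, and $h$ is closed and convex with a domain of nonempty interior;
\item[(A2)] $\frac12x^\top Ax+h(x)$ is $\alpha$-strongly convex with minimizer $x_*$, and $0<\alpha\le\beta$ are known;
\item[(A3)] $h(x)=\sum_{i=1}^mh_i(x^{(i)})$ for a partition of the coordinates into $m$ blocks of size at most $b$, and each $h_i$ has an RGO and a denoiser;
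\item[(A4)] a point $x_0$ with $\norm{x_0-x_*}^2\le d/\beta$ is given.
\end{itemize}
The partition in (A3) is no restriction, since $m=1$ and $b=d$ are allowed. Condition (A4) is met by optimization. Indeed, $k$ steps of the method of \cite{BT} from a point $x$ leave a function gap of at most $2\beta\norm{x-x_*}^2/(k+1)^2$. Hence $\lceil4\sqrt\kappa\rceil$ products and proximal steps for $h$ halve the distance to $x_*$.

Given $\varepsilon\in(0,1)$ and a sufficiently large universal constant $C_0$, set
\begin{equation}\label{eq:params}
J=\Big\lceil C_0\log\frac{2\kappa d}\varepsilon\Big\rceil,\qquad\eta=60J^2,\qquad T=\lceil54J\sqrt\kappa\rceil,\qquad\lambda=1-\frac1{2T}.
\end{equation}
In particular $J\ge16+\log\kappa$. We translate and rescale so that $x_0=0$ and $\beta=1/(4\eta)$. This costs one product, and only changes the centers and step sizes passed to the oracles. From now on $g$ is given by \eqref{eq:g}. It splits as $\sum_ig_i(y^{(i)})$.

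\subsection{Accelerated proximal sampler for the lifted distribution}

For $j=1,\dots,J$, let $\omega_j=\sin\frac{(2j-1)\pi}{4J}$. The numbers $\omega_j^2$ are the Chebyshev nodes of $[0,1]$. In terms of the Chebyshev polynomials $\mathsf T_l$, their Lagrange polynomials are
\[
L_j(a)=\frac1J\Big(1+2\sum_{l=1}^{J-1}\mathsf T_l(1-2\omega_j^2)\,\mathsf T_l(1-2a)\Big),
\]
so $|L_j|\le2$ on $[0,1]$. Since $\omega_j\ge(2j-1)/(2J)$, we also have $\sum_j\omega_j^{-2}\le5J^2$. Define
\begin{equation}\label{eq:matrices}
K=A(I-2\eta A)^{-1},\qquad M_j=(4I-L_j(K))^{1/2},\qquad\Gamma=\eta I-\sum_{j=1}^J\omega_j^{-2}M_j^2.
\end{equation}
Then $0\preceq K\preceq I$, $2I\preceq M_j^2\preceq6I$, and $\frac\eta2I\preceq\Gamma\preceq\eta I$. Put
\[
\cK=\operatorname{diag}(K,\omega_1^2I,\dots,\omega_J^2I),\qquad\cB=[\,I\ \ M_1\ \cdots\ M_J\,].
\]
The next identity is the purpose of the construction.

\begin{lemma}\label{lem:mask}
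Every polynomial $Q$ of degree less than $J$ satisfies $\cB Q(\cK)\cB^\top=4\sum_jQ(\omega_j^2)\,I$. In particular, $\norm\cB^2=4J$.
\end{lemma}

\begin{proof}
The left side is $Q(K)+\sum_jQ(\omega_j^2)(4I-L_j(K))$, and $\sum_jQ(\omega_j^2)L_j=Q$.
\end{proof}

The lifted variable is $z=(\zeta,q,p)$, where $\zeta\in\R^d$, $q=(q_0,\dots,q_J)$, $p=(p_0,\dots,p_J)$, and $q_j,p_j\in\R^d$. With $r(z)=\zeta+\cB q$, define
\begin{equation}\label{eq:Pi}
\Pi(x,z)\propto\exp\Big(-\frac{\norm p^2+q^\top\cK q+\zeta^\top\Gamma^{-1}\zeta}2-\frac{\norm{x-r(z)}^2}{2\eta}-h(x)\Big).
\end{equation}
If $\zeta\sim\cN(0,\Gamma)$ and $q_j\sim\cN(0,\omega_j^{-2}I)$ are independent, then $\zeta+\sum_{j\ge1}M_jq_j\sim\cN(0,\eta I)$. Hence the marginal of $(x,q_0)$ under $\Pi$ is proportional to
\[
\exp\Big(-\tfrac12q_0^\top Kq_0-\frac{\norm{x-q_0}^2}{4\eta}-h(x)\Big).
\]
Since $K(I+2\eta K)^{-1}=A$, we obtain
\begin{equation}\label{eq:conditionals}
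\Pi^X=\nu,\qquad x\mid q_0\sim\mu_{q_0,2\eta},\qquad q_0\mid x\sim\cN\big((I-2\eta A)x,\ 2\eta(I-2\eta A)\big).
\end{equation}
Integrating out $x$ instead gives $\Pi^Z\propto e^{-\cE}$, where
\[
\cE(z)=\tfrac12\big(\norm p^2+q^\top\cK q+\zeta^\top\Gamma^{-1}\zeta\big)+g(r(z)).
\]
Under $\Pi^Z$, the triple $(q_0,p_0,r(z))$ has the law $\Lambda$ of Section~\ref{sec:entropy}. Let $\Phi_t$ be the flow of
\begin{equation}\label{eq:flow}
\dot\zeta=0,\qquad\dot q=p,\qquad\dot p=-\cK q-\cB^\top\nabla g(r(z)).
\end{equation}
This vector field is globally Lipschitz. The flow preserves volume and $\cE$, and therefore $\Pi^Z$.

\begin{algorithm}[H]
\caption{One round of the accelerated proximal sampler}\label{alg:outer}
\begin{algorithmic}[1]
\State \textbf{Gaussian}: draw $z\sim\Pi^{Z|X}(\cdot\mid x_k)$.
\State \textbf{Hamiltonian}: draw $\tau$ uniformly from $[0,T]$. Repeat $\lfloor\tau\rfloor$ times: set $z\gets\Phi_1(z)$, then refresh $p\gets\lambda p+\sqrt{1-\lambda^2}\,\xi$ with a new standard Gaussian $\xi$. Finally set $z\gets\Phi_{\tau-\lfloor\tau\rfloor}(z)$.
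\State \textbf{RGO}: draw $x_{k+1}\sim\mu_{q_0,2\eta}$.
\end{algorithmic}
\end{algorithm}

We first count rounds, assuming that Steps 1 and 2 are exact.

\begin{theorem}\label{thm:outer}
Under (A1), (A2) and (A4), Algorithm~\ref{alg:outer} satisfies $\KL(\Law(x_k)\|\nu)\le(23/24)^kJd$ for all $k\ge1$.
\end{theorem}

\begin{proof}
By \eqref{eq:conditionals}, the law $\bar\nu$ of $q_0$ under $\Pi$ is $c^{-1}$-strongly log-concave with $c=1/\alpha+2\eta\le6\eta\kappa$. Thus $T^2\ge8c$.

Suppose that $\KL(\Law(z)\|\Pi^Z)\le D$ after Step 1. Run Step 2 up to time $T$, and let $(Y_t,P_t,R_t)$ be the value of $(q_0,p_0,r(z))$ at time $t$. Property (H1) follows from \eqref{eq:flow}. Property (H2) holds because the initial momentum and the refreshment noise are centered and independent of the position. Flows and refreshments preserve $\Pi^Z$, so data processing gives (H3). By Theorem~\ref{thm:entropy} and convexity of $\KL$, we have $\KL(\Law(Y_\tau)\|\bar\nu)\le23D/24$. Step 3 maps $\bar\nu$ to $\nu$, so $\KL(\Law(x_{k+1})\|\nu)\le23D/24$.

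For $k\ge1$ we may take $D=\KL(\Law(x_k)\|\nu)$. For $k=0$, Lemma~\ref{lem:size}(a) allows $D=Jd$.
\end{proof}

\subsection{Flow implementation}

We now realize Steps 1 and 2 with products. The matrix $K=\sum_{l\ge0}A(2\eta A)^l$ is a geometric series of ratio at most $1/2$, and $L_j$ is $\poly(J)$-Lipschitz on $[0,1]$. The matrices $M_j^2$, $\Gamma$ and $I-2\eta A$ have spectra in known intervals of the form $[a,3a]$, so the binomial series for their square roots converge geometrically. Truncating each series after $\mathcal O(J)$ terms approximates all these matrices to within $2^{-J}$ by polynomials in $A$ of degree $\poly(J)$. The implementation always uses these polynomials.

For Step 1, draw $q_0$ from \eqref{eq:conditionals} and $p\sim\cN(0,I)$. Draw independent $\zeta'\sim\cN(0,\Gamma)$, $q_j'\sim\cN(0,\omega_j^{-2}I)$ and $\xi'\sim\cN(0,\eta I)$. Gaussian conditioning on the value of their weighted sum gives
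\begin{equation}\label{eq:gauss}
\zeta=\zeta'+\Gamma e,\qquad q_j=q_j'+\omega_j^{-2}M_je,\qquad\text{where}\quad e=\frac1{2\eta}\Big(x-q_0-\zeta'-\sum_{j\ge1}M_jq_j'-\xi'\Big).
\end{equation}

For Step 2, let $C_t(a)=\cos(t\sqrt a)$ and $S_t(a)=\sin(t\sqrt a)/\sqrt a$. With $G(u)=\nabla g(r(\Phi_u(z)))$, Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
\begin{aligned}
q(t)&=C_t(\cK)q+S_t(\cK)p-\int_0^tS_{t-u}(\cK)\cB^\top G(u)\D u,\\
p(t)&=-\cK S_t(\cK)q+C_t(\cK)p-\int_0^tC_{t-u}(\cK)\cB^\top G(u)\D u.
\end{aligned}
\end{equation}
Let $\hat C_t,\hat S_t$ be the Taylor polynomials in $a$ of degree $J-1$. Their error is at most $2/(2J)!$ for $a,t\in[0,1]$. By Lemma~\ref{lem:mask}, $\cB\hat S_t(\cK)\cB^\top=\theta(t)I$ with $\theta(t)=4\sum_j\hat S_t(\omega_j^2)$. After truncation, the equation for $r(\Phi_t(z))$ becomes
\begin{equation}\label{eq:volterra}
\hat r(t)=\ell(t)-\int_0^t\theta(t-u)\nabla g(\hat r(u))\D u,\qquad\ell(t)=\zeta+\cB\big(\hat C_t(\cK)q+\hat S_t(\cK)p\big)=\sum_{n<2J}c_nt^n.
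\end{equation}
Once the $2J$ vectors $c_n$ are known, this equation does not involve $A$, and it splits over the blocks.

\begin{algorithm}[H]
\caption{Implementation of $\Phi_t(z)$ for $0\le t\le1$}\label{alg:flow}
\begin{algorithmic}[1]
\State Compute the coefficients $c_n$ in \eqref{eq:volterra}.
\State For each block $i$, set $v_i=1+\sum_{n\ge1}n2^n\norm{c_n^{(i)}}+64J\norm{\nabla g_i(c_0^{(i)})}$. Divide $[0,1]$ into $\lceil v_i\rceil$ equal pieces, and let $\mathcal I_i$ denote polynomial interpolation at the $J$ Chebyshev nodes of each piece.
\State For each block $i$, start from $r=\ell^{(i)}$ and repeat $J$ times the update $r(s)\gets\ell^{(i)}(s)-\int_0^s\theta(s-u)\,\mathcal I_i[\nabla g_i(r)](u)\D u$. Then set $\hat G^{(i)}=\mathcal I_i[\nabla g_i(r)]$.
\State Return \eqref{eq:duhamel} with $\hat C,\hat S,\hat G$ in place of $C,S,G$.
\end{algorithmic}
\end{algorithm}

The cost of Algorithm~\ref{alg:flow} depends on the speed $\mathsf s(z)=\norm p+\norm{\cK q}+\norm{\nabla g(r(z))}$, but the number of products does not.

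\begin{lemma}\label{lem:flow}
(proof in Appendix~\ref{app:flow}) Let $U=\sqrt d+\mathsf s(z)+2^{-J}\norm z$. Algorithm~\ref{alg:flow} computes $\Phi_t(z)$ with error at most $\poly(J)2^{-J}(U+\norm z)$. It uses $\poly(J)$ products, $\poly(J)\sqrt m\,U$ calls to block denoisers, and $\poly(J)\sqrt{bd}\,U$ further arithmetic operations.
\end{lemma}

Our main theorem combines these components.

\begin{theorem}\label{thm:main}
Assume (A1)-(A4). Run $N=\lceil24\log(2Jd/\varepsilon^2)\rceil$ rounds of Algorithm~\ref{alg:outer}, implemented by \eqref{eq:gauss} and Algorithm~\ref{alg:flow}, and return $x_0$ if the budget in (b) is exceeded. The output is within $\varepsilon$ of $\nu$ in total variation, at the following cost.
\begin{itemize}
\item[(a)] \textbf{(matrix-vector complexity)} There are $\tO(\sqrt\kappa)$ products with $A$.
\item[(b)] \textbf{(remaining work)} There are $\tO(1)$ RGO calls per block, $\tO(\sqrt{\kappa md})$ calls to block denoisers in total, and $\tO(d\sqrt{\kappa b})$ further arithmetic operations.
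\end{itemize}
\end{theorem}

\begin{remark}
Sampling centered Gaussians of condition number $\kappa$ to a small constant total variation error requires $\Omega(\min\{\sqrt\kappa,d\})$ value and gradient queries \cite{CDLLN}. For $h=0$, a product is a gradient query. Thus (a) is optimal up to logarithms when $\kappa\le d^2$. For larger $\kappa$ it is optimal to read $A$ with $d$ products.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Numerical errors may grow exponentially along a trajectory of length $T$. We avoid this growth by converting each error into total variation right after it occurs.

\begin{lemma}\label{lem:tv}
(proof in Appendix~\ref{app:tv}) Apply a refreshment, then $\Phi_1$, then another refreshment, to two states $z,z'$ with the same $\zeta$. The resulting laws are within $\poly(J)\,d\sqrt T\,\norm{z-z'}$ in total variation.
\end{lemma}

We also need to control the size of the states. Let $\mathcal G=\{z:\cE(z)\le\min\cE+12Jd\}$. Call $z$ \emph{good} if it is within distance $1$ of $\mathcal G$. Call $x$ \emph{good} if $\norm{x-x_*}\le(\sqrt d+\sqrt{6Jd})/\sqrt\alpha$.

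\begin{lemma}\label{lem:size}
(proof in Appendix~\ref{app:size}) The following statements hold.
\begin{itemize}
\item[(a)] $\mathcal R_2(\Pi^{Z|X}(\cdot\mid0)\|\Pi^Z)\le Jd$.
\item[(b)] Condition the exact Algorithm~\ref{alg:outer} on its durations $\tau$. Any given iterate $x_k$ is good, and the input of any given flow lies in $\mathcal G$, each with probability at least $1-e^{-Jd}$.
\item[(c)] A good $z$ satisfies $\mathsf s(z)\le\poly(J)\sqrt d$ and $\norm z\le\poly(J)\sqrt{\kappa d}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the durations. An \emph{operation} is a Gaussian draw or a flow, so there are at most $N_1=N(T+2)\le\poly(J)\sqrt\kappa$ operations. For the analysis we introduce a \emph{modified chain}, which uses the implemented operation on good inputs and the exact operation otherwise.

\underline{Step 1:} We bound the error of one operation of the modified chain. By Lemmas~\ref{lem:flow} and~\ref{lem:size}(c), every flow has error at most $\delta=\poly(J)2^{-J}\sqrt{\kappa d}\le1$. The precision matrix of $\Pi^{Z|X}$ has norm at most $1+(1+4J)/\eta\le2$. For good $x$, the implemented version of \eqref{eq:gauss} is a Gaussian whose mean and covariance have error at most $\poly(J)2^{-J}\sqrt{\kappa d}$. Its total variation error is therefore at most $\poly(J\kappa d)2^{-J}$.

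\underline{Step 2:} We compare the modified chain with the exact one. Replace the operations by exact ones, one at a time from the last to the first, so that everything after the replaced operation is exact. A Gaussian draw contributes the error found in Step 1. A flow other than the last two of its round is followed by a refreshment, $\Phi_1$ and a refreshment. By Lemma~\ref{lem:tv}, it contributes at most $\poly(J)d\sqrt T\delta$.

For the last two flows of a round, use the same noise in both chains. They then reach the RGO with centers at distance $\mathcal O(\delta)$. The covariance bound for $\mu_{y,2\eta}$ gives $\KL(\mu_{y,2\eta}\|\mu_{y',2\eta})\le\norm{y-y'}^2/(4\eta)$, so by Pinsker's inequality these flows contribute $\mathcal O(\delta)$. Summing up, each iterate $x_k$ and each Gaussian draw of the modified chain is within
\[
\varepsilon_1=\poly(J\kappa d)\,2^{-J}
\]
of its exact counterpart in total variation.

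\underline{Step 3:} We show that all inputs in the modified chain are likely to be good. By Step 2 and Lemma~\ref{lem:size}(b), the input of a Gaussian draw, or of the first flow of a round, is good except with probability $\varepsilon_1+e^{-Jd}$. For any other flow, make the preceding flow exact and keep the refreshment noise. This moves the input by at most $\delta\le1$. The argument of Step 2 applies to the moved input, which thus lies in $\mathcal G$ except with probability $\varepsilon_1+e^{-Jd}$. By a union bound, all inputs are good except with probability $N_1(\varepsilon_1+e^{-Jd})$.

On this event, the implementation coincides with the modified chain, and $U\le\poly(J)\sqrt d$ in every application of Lemma~\ref{lem:flow}. This gives the costs in (a) and (b). The output therefore differs from that of the exact chain by at most $\varepsilon_1+N_1(\varepsilon_1+e^{-Jd})$, which is at most $\varepsilon/2$ when $C_0$ is large. This bound holds for all durations, and hence unconditionally. Finally, Theorem~\ref{thm:outer} and Pinsker's inequality show that the exact output is within $\varepsilon/2$ of $\nu$.
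\end{proof}

\section{Generalized Linear Models}\label{sec:glm}

\subsection{Linear regression}

Suppose that each $h_i$ is scalar, and is the sum of a convex quadratic, a multiple of the absolute value, and the indicator of an interval. Then $\mu_{y,\eta}$ is a product of mixtures of at most two truncated Gaussians. Both oracles have closed forms in terms of the Gaussian distribution function and its inverse. Counting these functions at unit cost, Theorem~\ref{thm:main} with $m=d$ and $b=1$ gives running time $\tO(\sqrt\kappa\,(T_A+d))$, where $T_A$ is the cost of one product. This covers box-truncated Gaussians and elastic net posteriors.

Without strong convexity, as for the lasso with a rank-deficient design, we recover the $\varepsilon^{-1/2}$ rate of \cite{BT}.

\begin{corollary}
Assume (A1) and (A3), and suppose that $\nu$ is a probability measure with $\E_\nu\norm{X-\bar x}^2\le R^2$ for known $\bar x$ and $R$. Then $\nu$ can be sampled within $\varepsilon$ in total variation with $\tO(\sqrt\kappa)$ products, where $\kappa=1+\beta R^2/\varepsilon$.
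\end{corollary}

\begin{proof}
Let $\alpha=\varepsilon/R^2$ and $\nu'\propto e^{-\alpha\norm{x-\bar x}^2/2}\nu$. The normalizing constant is at least $1-\varepsilon/2$, so $\nu\ge(1-\varepsilon/2)\nu'$ and the two laws are within $\varepsilon/2$. Also $\E_{\nu'}\norm{X-\bar x}^2\le2R^2$. By \eqref{eq:conc}, the mode of $\nu'$ is within $\sqrt2R+\sqrt{d/\alpha}$ of $\bar x$, so (A4) costs $\tO(\sqrt\kappa)$ products. Apply Theorem~\ref{thm:main} to $\nu'$ with the matrix $A+\alpha I$ and accuracy $\varepsilon/2$.
\end{proof}

\subsection{Probit and logistic regression}

Let $W\in\R^{n\times d}$ have rows $w_i$, with the labels absorbed as signs, and consider
\begin{equation}\label{eq:glm}
\tilde\nu(x)\propto e^{-h(x)}\prod_{i=1}^nF(\inner{w_i}x).
\end{equation}
For the probit link, $F$ is the convolution of $\mathbf 1_{[0,\infty)}$ with $\cN(0,1)$, which underlies the data augmentation of \cite{AC}. The logistic link has an approximate representation of the same kind.

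\begin{lemma}\label{lem:logistic}
(proof in Appendix~\ref{app:logistic}) Let $F(u)=1/(1+e^{-u})$ and $s\in(0,1]$. There is a positive log-concave function $F_s$ such that, uniformly in $u\in\R$,
\[
(F_s*\cN(0,s^2))(u)=F(u)\big(1+\mathcal O(e^{-1/(64s^2)})\big).
\]
\end{lemma}

\begin{theorem}\label{thm:glm}
Let $F$ be the probit or logistic link. Let $h$ be as in (A1) and (A3) and $\alpha$-strongly convex, and let $\max\{\alpha,\norm W^2\}\le\beta$. Then \eqref{eq:glm} can be sampled within $\varepsilon$ in total variation with $\tO(\sqrt{\beta/\alpha})$ products with $W$ and $W^\top$. Here $\tO$ also hides logarithms of $n$ and of the initial distance in the optimization that provides (A4).
\end{theorem}

\begin{proof}
For the probit link, take $s=1$ and $F_s=\mathbf 1_{[0,\infty)}$. For the logistic link, take $s^{-2}=C\log(2n/\varepsilon)$ with $C$ large, so that the relative error in Lemma~\ref{lem:logistic} is at most $\varepsilon/(8n)$. Consider the potential
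\[
\frac{\norm{\sqrt\beta\,u-Wx}^2}{2s^2}+h(x)-\sum_{i=1}^n\log F_s(\sqrt\beta\,u_i),\qquad(x,u)\in\R^{d+n}.
\]
The $x$-marginal of the corresponding law is within $\varepsilon/2$ of $\tilde\nu$. The quadratic term has Hessian at most $2\beta/s^2$. The other terms are convex and do not depend on $W$. Finally, $\norm x^2+\norm u^2\le3(\norm x^2+\norm{u-Wx/\sqrt\beta}^2)$, so the potential is $\alpha/3$-strongly convex. Apply Theorem~\ref{thm:main} with $\kappa=6\beta/(\alpha s^2)$ and accuracy $\varepsilon/2$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For a quadratic potential plus an arbitrary convex function, sampling from a cold start takes $\widetilde\Theta(\min\{\sqrt\kappa,d\})$ matrix-vector products. The sampler rests on a Gaussian lifting that separates the matrix from the nonlinear force, and on an entropy estimate that tolerates the resulting perturbation of the force.

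Our argument needs the unknown part of the potential to be quadratic, possibly after a lifting as in Section~\ref{sec:glm}. It does not determine the gradient complexity for a general smooth term. We also do not know whether the $\tO(\sqrt{\kappa d})$ denoiser calls used for nonseparable $h$ are necessary, and we have not tried to optimize the logarithmic factors.

\appendix

\section{Supporting Results and Proofs for Section~\ref{sec:composite}}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

The accuracy of interpolation comes from analyticity of the denoiser. The next lemma applies to $g$ and to each $g_i$.

\begin{lemma}\label{lem:tube}
The map $\nabla g$ extends holomorphically to $\{y+\mathrm iy':\norm{y'}<\sqrt\eta\}$, where it is $7/\eta$-Lipschitz. On $\R^d$, $\norm{\nabla^3g}\le7\eta^{-3/2}$.
\end{lemma}

\begin{proof}
Let $X\sim\mu_{y,\eta}$, $\bar X=X-\E X$, and $\chi=e^{\mathrm i\inner{y'}{\bar X}/\eta}$. Since $\operatorname{Cov}(X)\preceq\eta I$, we have $\operatorname{Re}\E\chi\ge1-\norm{y'}^2/(2\eta)\ge1/2$. The denoiser is a ratio of entire functions, and thus extends as $\E[X\chi]/\E\chi$. Its Jacobian is
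\[
\frac1\eta\left(\frac{\E[\bar X\bar X^\top\chi]}{\E\chi}-\frac{\E[\bar X\chi]\,\E[\bar X\chi]^\top}{(\E\chi)^2}\right),
\]
which has norm at most $2+4$. The domain is convex, so the Lipschitz bound follows. Cauchy's estimate gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
\underline{Step 1:} We bound the cost. The exact coefficients satisfy $\norm{c_n}\le\norm\cB\,\mathsf s(z)/n!$ for $n\ge1$. The computed ones have error at most $\poly(J)2^{-J}\norm z/n!$ for $n\ge0$. From here on, $\ell$ has the computed coefficients. Minkowski's inequality gives
\begin{equation}\label{eq:vsum}
\Big(\sum_iv_i^2\Big)^{1/2}\le\poly(J)\,U.
\end{equation}
Products occur only in the first and last steps of Algorithm~\ref{alg:flow}. The last step needs only the $2J$ moments $\int_0^t(t-u)^n\hat G(u)\D u$, so $\poly(J)$ products suffice. A block of size $d_i$ uses $\poly(J)v_i$ denoiser calls. Since $\theta$ is a polynomial, its convolutions can be computed from running moments with $\poly(J)d_iv_i$ operations. Cauchy-Schwarz, \eqref{eq:vsum} and $\sum_id_i^2\le bd$ give the stated totals.

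\underline{Step 2:} We show that the solution of \eqref{eq:volterra} is analytic. Fix a block and drop its index. Let $\Omega\subset\mathbb C$ be the open $1/v$-neighborhood of $[0,1]$. It is convex and lies in $\{|t|\le2\}$. On that disc, $|\theta|$ and $|\theta'|$ are at most $4J\cosh2\le16J$, and $\theta(0)=0$.

Consider the holomorphic maps $r$ on $\Omega$ that are real on the real axis and satisfy $r(0)=c_0$ and $\norm{r'}\le v$. They form a complete metric space under the supremum norm. Each has $\norm{\operatorname{Im}r}\le1$, so Lemma~\ref{lem:tube} gives
\[
\norm{\nabla g(r)}\le\norm{\nabla g(c_0)}+14v/\eta\le v.
\]
Apply the right side of \eqref{eq:volterra} to $r$, integrating along segments. The result has derivative at most
\[
\sum_{n\ge1}n2^{n-1}\norm{c_n}+32J\big(\norm{\nabla g(c_0)}+14v/\eta\big)\le\frac v2+\frac{448J}\eta v\le v.
\]
This map therefore preserves the space. Its Lipschitz constant is at most $32J\cdot7/\eta<1$. Hence $\hat r$ extends to $\Omega$, and $\nabla g(\hat r)$ is holomorphic and bounded by $v$ there.

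\underline{Step 3:} We bound the error, with $\norm\cdot_\infty$ the supremum over $[0,1]$. Each piece has length at most $1/v$. On it, the Taylor polynomial of $\nabla g(\hat r)$ of degree $J-1$ at the midpoint has error at most $2^{1-J}v$. Since $|L_j|\le2$, the operator $\mathcal I$ has norm at most $2J$, and so
\[
\norm{\mathcal I[\nabla g(\hat r)]-\nabla g(\hat r)}_\infty\le(1+2J)2^{1-J}v.
\]
Also $\int_0^1|\theta|\le4J(\cosh1-1)\le3J$. The update in Algorithm~\ref{alg:flow} is therefore a contraction with ratio at most $3J\cdot2J/\eta=1/10$. It moves $\hat r$ by at most $\poly(J)2^{-J}v$, and it starts within $3Jv$ of $\hat r$. After $J$ iterations, $\norm{\hat G-\nabla g(\hat r)}_\infty\le\poly(J)2^{-J}v$. By \eqref{eq:vsum}, the error over all blocks is at most $\poly(J)2^{-J}U$.

It remains to compare $\hat r$ with $r(t)=r(\Phi_t(z))$. For fixed $\zeta$, the vector field \eqref{eq:flow} is $2$-Lipschitz and has initial norm at most $\poly(J)\mathsf s(z)$. Hence $\norm G_\infty\le\poly(J)U$. Subtracting \eqref{eq:volterra} from the equation for $r(t)$ given by \eqref{eq:duhamel}, and using Lemma~\ref{lem:mask}, we get
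\[
\norm{r-\hat r}_\infty\le\poly(J)2^{-J}(U+\norm z)+\frac{3J}\eta\norm{r-\hat r}_\infty.
\]
Thus $\norm{G-\hat G}_\infty\le\poly(J)2^{-J}(U+\norm z)$. Substituting into \eqref{eq:duhamel} gives the error bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tv}}\label{app:tv}

Fix $\zeta$, and let $V(q)=\frac12q^\top\cK q+g(\zeta+\cB q)$ and $n=(J+1)d$. Lemmas~\ref{lem:mask} and~\ref{lem:tube} give $\norm{\nabla^2V}\le2$ and $\norm{\nabla^3V}\le1$. By Gr\"onwall's inequality, the first two derivatives of $\Phi_1$ in $(q,p)$ are bounded by a universal constant.

The derivative $Q(t)$ of the position with respect to the initial momentum solves $\ddot Q=-\nabla^2V\,Q$ with $Q(0)=0$ and $\dot Q(0)=I$. Hence $\norm{Q(1)-I}\le\sinh(\sqrt2)/\sqrt2-1<1/2$. It follows that any two positions $q,\tilde q$ are joined by a unique trajectory of unit duration. By the implicit function theorem, its initial and final momenta $u_0(q,\tilde q)$ and $u_1(q,\tilde q)$ have first and second derivatives bounded by a universal constant.

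Let $\phi$ be the density of $\cN(0,(1-\lambda^2)I_n)$. The transition density from $(q,p)$ to $(\tilde q,\tilde p)$ is
\[
\phi(u_0-\lambda p)\,|\det\partial_{\tilde q}u_0|\,\phi(\tilde p-\lambda u_1).
\]
Take the gradient of its logarithm in $(q,p)$. Under the transition, both arguments of $\phi$ have law $\phi$. The two Gaussian factors therefore contribute an expected norm of $\mathcal O(\sqrt{n/(1-\lambda^2)})=\mathcal O(\sqrt{nT})$. The determinant contributes $\mathcal O(n)$, because $(\partial_{\tilde q}u_0)^{-1}=Q(1)$ is bounded. So the gradient of the transition density has $L^1$ norm $\mathcal O(n\sqrt T)$. Integrating along the segment from $z$ to $z'$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:size}}\label{app:size}

\underline{Part a:} Write $N_x=\Pi^{Z|X}(\cdot\mid x)=\cN(Lx,\Sigma_0)$ and $|u|^2=(Lu)^\top\Sigma_0^{-1}Lu$. Completing the square in \eqref{eq:Pi} gives $|u|^2=u^\top(I/\eta-A)u\le\norm u^2/\eta$.

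Let $\nu'$ be the law of $X'=x_*+\kappa^{-1/2}(X-x_*)$ for $X\sim\nu$, and let $\bar x=\E X'$. The density $\nu$ is nonincreasing along rays from $x_*$, so $\nu\ge\kappa^{-d/2}\nu'$. By \eqref{eq:conc} and (A4), $\E\norm{X'}^2\le4d/\beta=16\eta d$. Jensen's inequality gives
\[
\Pi^Z\ge\kappa^{-d/2}\exp(\E\log N_{X'})=\kappa^{-d/2}e^{-\E|X'-\bar x|^2/2}N_{\bar x}.
\]
Since $\mathcal R_2(N_0\|N_{\bar x})=|\bar x|^2$, we conclude that
\[
\mathcal R_2(N_0\|\Pi^Z)\le\tfrac d2\log\kappa+\E|X'|^2\le\tfrac d2\log\kappa+16d\le Jd.
\]

\underline{Part b:} Let $z_*$ minimize $\cE$, and let $n=(2J+3)d\le3Jd$. Convexity gives $\cE((z+z_*)/2)\le(\cE(z)+\cE(z_*))/2$. A change of variables then yields $\E_{\Pi^Z}e^{(\cE-\cE(z_*))/2}\le2^n$, so $\Pi^Z(\mathcal G^c)\le e^{-3Jd}$. By \eqref{eq:conc}, the points $x$ that are not good have $\nu$-measure at most $e^{-3Jd}$, and $x_0$ is good by (A4).

Given the durations, each step of Algorithm~\ref{alg:outer} maps the stationary law of its input to that of its output. By data processing, the bound of Part a holds for every later state. Now apply \eqref{eq:change}.

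\underline{Part c:} We first bound $\nabla g(0)$. For $y_*=x_*-\eta Ax_*$, the mode of $\mu_{y_*,\eta}$ is $x_*$, so $\norm{\operatorname{den}_\eta(y_*)-x_*}\le\sqrt{\eta d}$. Since $\norm{x_*}\le2\sqrt{\eta d}$ and $\nabla g$ is $\eta^{-1}$-Lipschitz, $\norm{\nabla g(0)}\le4\sqrt{d/\eta}\le\sqrt d$.

By \eqref{eq:conditionals} and \eqref{eq:gauss}, $L$ and $\Sigma_0$ have norm at most $\poly(J)$. A draw from $N_0$ thus has norm at most $\poly(J)\sqrt d$ with probability at least $1/2$. By Part b, it lies in $\mathcal G$ with probability greater than $1/2$. Hence $\mathcal G$ contains a point $z_0$ with $\norm{z_0}+\mathsf s(z_0)\le\poly(J)\sqrt d$.

The difference $\cE(z)-\cE(z_*)$ is the sum of the Bregman divergences of the terms of $\cE$. Since $\cK\preceq I$ and $\nabla^2g\preceq I$, it is at least
\[
\tfrac12\Big(\norm p^2+\norm{\cK(q-q_*)}^2+\norm{\nabla g(r(z))-\nabla g(r(z_*))}^2\Big).
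\]
So $\mathsf s$ varies by $\mathcal O(\sqrt{Jd})$ over $\mathcal G$. Moreover, $\Pi^Z$ is the image of $\nu\otimes\cN(0,I)$ under a linear map of norm at most $\poly(J)$. Thus $\cE$ is $(\poly(J)\kappa)^{-1}$-strongly convex, and $\mathcal G$ has diameter at most $\poly(J)\sqrt{\kappa d}$. Both claims therefore hold on $\mathcal G$. They extend to good points because $\mathsf s$ is $\mathcal O(1)$-Lipschitz. \qed

\section{Supporting Results and Proofs for Section~\ref{sec:glm}}\label{app:logistic}

\begin{proof}[Proof of Lemma~\ref{lem:logistic}]
Let $U,V\sim\cN(0,s^2)$ be independent, and define
\[
F_s(u)=\E\big[F(u+\mathrm iV)\ \big|\ |V|\le\tfrac14\big].
\]
This function is real by the symmetry of $V$.

\underline{Step 1:} We prove log-concavity. With $a=F(u)$ and $\vartheta=1-e^{-\mathrm iV}$,
\[
F(u+\mathrm iV)=\frac a{1-(1-a)\vartheta},\qquad|\vartheta|\le|V|\le\tfrac14.
\]
Thus $F_s(u)=aR(a)$, where $|R-1|\le1/3$, $|R'|\le4/9$ and $|R''|\le8/27$ on $[0,1]$. In particular $F_s>0$, $|(\log R)'|\le2/3$ and $(\log R)''\le4/9$. Since $\mathrm da/\mathrm du=a(1-a)$,
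\[
(\log F_s)''(u)=a(1-a)\big[-1+(1-2a)(\log R)'+a(1-a)(\log R)''\big]\le a(1-a)\big[-1+\tfrac23+\tfrac19\big]<0.
\]

\underline{Step 2:} We estimate the convolution. With $\xi=U+\mathrm iV$,
\[
(F_s*\cN(0,s^2))(u)=\frac{\E[F(u+\xi)\mathbf 1_{\{|V|\le1/4\}}]}{\Pr(|V|\le1/4)}.
\]
The law of $\xi$ is rotation invariant, and $F$ is holomorphic in the strip $|\operatorname{Im}|<\pi$. By the mean value property, the event $\{|\xi|\le1/4\}$ contributes exactly $F(u)(1-e^{-1/(32s^2)})$ to the numerator. On the rest of the event $\{|V|\le1/4\}$ we use
\[
|F(u+\xi)|\le\tfrac43F(u+U)\le\tfrac43F(u)e^{|U|}.
\]
By Cauchy-Schwarz, this part contributes $\mathcal O(e^{-1/(64s^2)})F(u)$. The denominator is bounded away from zero and differs from $1$ by at most $e^{-1/(32s^2)}$, which gives the claim.
\end{proof}

\end{document}
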